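# Separating Mixability from Exp-Concavity by Relating Proper Losses and Calibration Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixable losses allow a learner to combine expert forecasts with constant regret. Exp-concave losses allow this by plain averaging. With two classes, a link function turns a mixable proper loss into an exp-concave one with the same constant. With more classes the question has been open, even for the Brier score. We settle this question, a converse to the decomposition of the focal loss into a proper loss and a confidence-raising map of the simplex. First, we give an exact link for the Brier score with any number of classes: the distribution of the majority vote among three labels drawn from the forecast. It raises the exp-concavity constant from 1/4 to the optimal value 1. Second, we show that the general answer is negative. For every number of classes above two, there is a polynomial, strictly proper, mixable loss that no link makes even convex. Among power scores, those with an exp-concave link in every dimension are exactly those with exponent at most two. Third, we derive the consequences for online prediction: averaging through the majority link has optimal Brier regret, while for these power-score counterexamples averaging has linear regret through every continuous link.

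## 1 Introduction

Probabilistic predictions often come from several sources, such as the members of an ensemble or a panel of forecasters. A learner who combines them would like to do almost as well as the best source. The excess of the learner's total loss over that source's total loss is called the regret.

For an $\eta$-mixable loss and $K$ experts, the Aggregating Algorithm has regret at most $(\log K)/\eta$ [14]. It mixes exponentiated losses and then finds a forecast that dominates the mixture. For an $\eta$-exp-concave loss, a weighted average of the predictions achieves the same bound [7]. Averaging has further advantages. Groups of experts can be pooled in any order, and the pooling weights can be learned by online convex optimization with logarithmic regret [4].

Mixability does not depend on how predictions are parametrized, but exp-concavity does. Van Erven [12] showed that, under certain conditions, the two notions agree after a change of parametrization, called a link. Kamalaruban, Williamson and Zhang [6] took up the general problem:

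> Does every $\eta$-mixable proper loss have a link that makes it $\eta$-exp-concave?

They answered it positively for two classes. For more classes they gave a sufficient condition and an approximate construction. Their geometric link fails for the multiclass Brier score, and the search for other links was left open [5].

The question is related to the analysis of the focal loss by Komisarenko and Kull [8]. They write this convex but improper loss as a proper loss composed with a bijection of the probability simplex. In the binary case they place the bijection between two temperature scaling maps. Our problem runs in the opposite direction: we fix the proper loss and look for a confidence-changing bijection that gives the composition the desired curvature. The known links can fail because their range is not convex, which cannot happen to a bijection of the simplex.

The paper makes three contributions:

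- We show that the confidence-raising map $M(p)_j=p_j(1+p_j-\|p\|^2)$ is a link under which the Brier score is 1-exp-concave, for any number of classes (Proposition 4). This equals the mixability constant, so it cannot be improved.
- We answer the general question negatively for every $n\ge3$ classes (Proposition 7). We also show that the Brier score is the last power score with a convex decomposition in all dimensions, and that a strongly convex cubic perturbation of it already has no link attaining its mixability constant for large $n$ (Proposition 6). These results assume nothing about the continuity, injectivity or dimension of the parametrization.
- We introduce majority averaging, an associative pooling rule with optimal Brier regret. When no convex decomposition exists, we show that weighted averaging has linear regret under every continuous link and every choice of learning rates (Propositions 8 and 9).

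## 2 Mixable losses

Let $\Delta^n\subset\mathbb R^n$ be the probability simplex with vertices $e_1,\dots,e_n$, and let $\|\cdot\|$ be the Euclidean norm. A loss $L(q,y)$, defined for predictions $q\in V$ and classes $y$, is **$\eta$-mixable** if for all $q^1,\dots,q^K\in V$ and $\pi\in\Delta^K$ there is $q\in V$ with
$$
e^{-\eta L(q,y)}\ \ge\ \sum_k\pi_k\,e^{-\eta L(q^k,y)}\qquad\text{for all }y. \tag{1}
$$
It is **$\eta$-exp-concave** if $V$ is convex and every $e^{-\eta L(\cdot,y)}$ is concave. In that case $q=\sum_k\pi_kq^k$ satisfies (1), and the loss is convex.

A loss $L^*$ on $\Delta^n$ is (strictly) proper if its expectation under $y\sim p$ is (uniquely) minimized by predicting $p$. We study decompositions
$$
L(q,y)=L^*(\hat p(q),y). \tag{2}
$$
Here the **calibration map** $\hat p:V\to\Delta^n$ is any function with dense range, defined on a convex subset $V$ of a real vector space. If $\hat p$ is a bijection, its inverse is a **link**. We say that $L^*$ has a convex, or $\eta$-exp-concave, decomposition if some calibration map gives $L$ that property. The general theory of such compositions is due to [11, 16], and the map belonging to the focal loss also appears in [3].

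The Brier score $\|p-e_y\|^2$ is $\eta$-mixable exactly for $\eta\le1$, as shown by Vovk and Zhdanov [15]. With the identity link it is $\eta$-exp-concave only for $\eta\le1/4$.

Two general links have been studied. The geometric link records differences of exponentiated losses [6, 12], and the canonical link records differences of losses [16]. Under the canonical link, the Hessian inequality for exp-concavity holds with some constant [6]. This yields an exp-concave loss only if the range of the link is convex. Neyman and Roughgarden [9] call that property convex exposure and show that it fails for multiclass power scores with exponent above two. The failure of a particular link leaves our question open, as the Brier score will illustrate.

Our examples are separable. Let $\varphi\in C^1[0,1]\cap C^2(0,1)$ be strictly convex with $\varphi(0)=\varphi'(0)=0$. It generates the strictly proper loss
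$$
L_\varphi(p,y)=\varphi(1)-\varphi'(p_y)+\sum_j\bigl(p_j\varphi'(p_j)-\varphi(p_j)\bigr).
$$
The choice $\varphi(t)=t^\beta$ with $\beta>1$ gives the **power (Tsallis) score**, and $\beta=2$ gives the Brier score. We call the loss generated by $\varphi(t)=t^2+t^3/4$ the **perturbed Brier score**.

**Proposition 1.** *For every $n$, the power score is $\frac1{\beta(\beta-1)}$-mixable and the perturbed Brier score is $\frac8{11}$-mixable.*

*Proof.* This follows from the curvature criterion of van Erven, Reid and Williamson [13]. Appendix A.1 gives a self-contained argument. ∎

## 3 Exp-concave decomposition of the Brier score

### 3.1 Motivation

Suppose one expert is certain of class 1 and another is certain of class 2, with weights $27/32$ and $5/32$. For $\eta=1$, the right side of (1) is about $0.865$ for class 1 and $0.270$ for class 2. The plain average achieves only $0.241$ for class 2, so it is too confident. The milder forecast $(3/4,1/4)$ achieves $0.882$ and $0.325$, and satisfies (1).

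A suitable calibration map should therefore lower confidence, and its link should raise it. We look for a link that sharpens the forecasts before they are averaged and keeps them in the simplex.

### 3.2 The binary case

For two classes, the exact link of [6] obtained by calculus has derivative proportional to $p(1-p)$. Scaled to map $[0,1]$ onto itself, it is $M(p)=3p^2-2p^3$. In the example above, $M(1/4)=5/32$. Like the focal calibration map, it lies between two temperature scalings.

**Proposition 2.** *Let $p=1/(1+e^{-s})$. For $s\ge0$,*
$$
\frac1{1+e^{-3s/2}}\ \le\ M(p)\ \le\ \frac1{1+e^{-2s}},
$$
*and both inequalities are reversed for $s\le0$.*

*Proof.* Appendix A.2 compares the odds. ∎

The inverse temperature thus lies between $1.5$ and $2$. The range given in [8] for the focal map with $\gamma=1$ is about $1.65$ to $2$. We next extend $M$ to a sharpening of the whole simplex.

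### 3.3 The multiclass case

The number $3p^2-2p^3$ is the probability that a class wins a vote among three independent labels. With $n$ classes and ties broken at random, this probability becomes
$$
M(p)_j=p_j\bigl(1+p_j-\|p\|^2\bigr).
$$
We call $M$ the **majority link**. It is known in distributed computing as the expected update of the 3-majority dynamics [1].

**Proposition 3.** *The map $M$ is a strictly monotone homeomorphism of $\Delta^n$, and it never lowers the largest probability. Its inverse is*
$$
\hat p_j(q)=\tfrac12\Bigl(\sqrt{w^2+4q_j}-w\Bigr), \tag{3}
$$
*where $w=w(q)$ is the unique number in $[0,1]$ for which these coordinates sum to one. The inverse maps the relative interior smoothly to itself.*

*Proof.* Appendix A.3 reduces the inversion to one monotone scalar equation. ∎

The following is our main positive result.

**Proposition 4.** *For every $n\ge2$, the loss*
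$$
L(q,y)=\|\hat p(q)-e_y\|^2=2-\sqrt{w(q)^2+4q_y}
$$
*is 1-exp-concave on $\Delta^n$.*

*Proof.* Along a line in $q$, the functions $(2-L(q,j))^2$ all have the same second derivative, and properness determines its value. The claim then reduces to two polynomial inequalities that do not involve $n$. Appendix A.4 gives the details. ∎

No link gives a larger constant, because exp-concavity under a link implies mixability with the same constant.

## 4 Mixable losses without such a decomposition

### 4.1 Many classes

Take $n$ predictions, each nearly certain of a different class, and average $k$ of them in $V$. Concavity promises each of these $k$ classes a share $1/k$ of the reward for a confident correct prediction. However, one of them receives probability at most $1/k$, whatever the calibration map is. If the loss rewards small probabilities too little, the promise cannot be kept.

To quantify this, put $\chi_\eta(t)=(e^{\eta t}-1)/\eta$ for $\eta>0$, and $\chi_0(t)=t$.

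**Proposition 5.** *If $L_\varphi$ has an $\eta$-exp-concave decomposition with $n$ classes, then*
$$
\chi_\eta(\varphi(1))\ \le\ \frac1n\sum_{k=1}^n k\,\chi_\eta\bigl(\varphi'(1/k)\bigr). \tag{4}
$$
*If it has a convex decomposition, then (4) holds with $\eta=0$.*

*Proof.* We remove one class at a time and sum the resulting inequalities; see Appendix A.5. ∎

**Proposition 6.**

*(a) For $1<\beta\le2$ and every $n$, the power score is $\frac1{4\beta}$-exp-concave with the identity link.*

*(b) For $\beta>2$ and all sufficiently large $n$, the power score has no convex decomposition. It suffices that $n\ge(\beta/(3-\beta))^{1/(\beta-2)}$ when $2<\beta<3$, and that $n\ge9$ when $\beta=3$.*

*(c) The perturbed Brier score is strongly convex and $\frac8{11}$-mixable, but for all sufficiently large $n$ it has no $\frac8{11}$-exp-concave decomposition.*

*Proof.* Part (a) is a derivative estimate, and the other parts follow from (4); see Appendix A.6. ∎

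Part (c) shows that the question has a negative answer even among losses that are already exp-concave with a smaller constant.

### 4.2 Any number of classes above two

A planar argument shows that the binary theorem fails as soon as a third class is present.

**Proposition 7.** *For every $n\ge3$ and $\beta\ge8$, the power score has no convex decomposition. In particular, it is mixable, but no link makes it exp-concave with any positive constant.*

*Proof.* Three confident predictions span a triangle in $V$. Each side contains a point where all rewards are close to zero, and concavity along two crossing segments gives a contradiction. See Appendix A.7. ∎

## 5 Implications for combining forecasts

### 5.1 Majority averaging

Given forecasts $p^1,\dots,p^K$ and weights $\pi\in\Delta^K$, **majority averaging** predicts
$$
M^{-1}\Bigl(\sum_k\pi_kM(p^k)\Bigr).
$$
It requires $O(Kn)$ arithmetic operations and the solution of one scalar equation. It is associative: pooling within groups, and then pooling the groups with their total weights, gives the same forecast.

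To choose weights online, fix a prior $\nu$ on $\Delta^K$. In each round, reweight $\nu$ by $e^{-\Lambda(\pi)}$, where $\Lambda(\pi)$ is the past Brier loss of majority averaging with constant weights $\pi$. Use the mean of the normalized distribution. When $\nu$ is uniform on the vertices, these are the usual exponential weights.

**Proposition 8.** *If $\nu$ is uniform on the vertices, the regret against the best expert is at most $\log K$. If $\nu$ is uniform on $\Delta^K$, the regret over $N$ rounds against the best constant weights is at most $(K-1)\log(N+1)+1$.*

*Proof.* Proposition 4 allows the standard arguments of [2, 4, 7] to be applied; see Appendix A.8. ∎

No algorithm guarantees a constant below $\log K$ for all $N$ [15, Theorem 1]. For plain averaging, the same argument gives $4\log K$.

### 5.2 When averaging fails

The weighted average algorithm with link $\psi$ predicts $\psi^{-1}(\sum_k\pi_k\psi(p^k))$. In round $t$ it takes $\pi_k\propto e^{-\eta_t\Lambda_k}$, where $\Lambda_k$ is the past loss of expert $k$.

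**Proposition 9.** *Take a power score and a number of classes covered by Proposition 6(b) or 7. Let $\psi$ be any continuous link onto a convex subset of a Euclidean space. There are $\delta>0$, two experts and an outcome sequence for which the weighted average algorithm has regret at least $\delta N$ after every even number $N$ of rounds, for all learning rates $\eta_t\ge0$.*

*Proof.* The experts repeatedly exchange the two ends of a segment on which convexity fails; see Appendix A.9. ∎

By Proposition 1, the Aggregating Algorithm has regret at most $\beta(\beta-1)\log2$ on the same sequence.

## 6 Discussion and conclusions

We used the view of a loss as a proper part and a calibration map to compare mixability with exp-concavity. The two agree up to a link for two classes, and they differ for every larger number of classes. For the multiclass Brier score they do agree, through an explicit confidence-raising map.

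The negative results concern reparametrizations, in which every point of $V$ represents a forecast and receives that forecast's loss. One can always enlarge the prediction space by admitting the mixtures on the right side of (1). This is the Aggregating Algorithm itself, and our examples show that some such enlargement can be unavoidable.

Two finer questions remain. We do not know whether power scores with $1<\beta<2$ have links attaining their mixability constants. For $2<\beta<8$, we have not determined the smallest number of classes at which convex decompositions cease to exist.

## A Supplementary Material

### A.1 Mixability of the examples

**Proposition 1.** *The power score is $\frac1{\beta(\beta-1)}$-mixable, and the perturbed Brier score is $\frac8{11}$-mixable.*

*Proof.* We first check that, for interior $p$ and $\sum_jx_j=0$,
$$
\eta\sum_j\varphi''(p_j)x_j^2\le\sum_jx_j^2/p_j. \tag{5}
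$$
For the power score this follows from $\varphi''(t)\le\beta(\beta-1)/t$. For the perturbed score, $\varphi''(t)=2+\frac32t$. Since $|x_j|\le\|x\|_1/2$, we have $\sum x_j^2\le\|x\|_1^2/2$ and $\sum p_jx_j^2\le\|x\|_1^2/4$. Hence $\sum\varphi''(p_j)x_j^2\le\frac{11}8\|x\|_1^2$, and Cauchy–Schwarz gives $\|x\|_1^2\le\sum x_j^2/p_j$.

We deduce mixability by an entropy argument in the spirit of [10, 13]. Put $H(p)=\varphi(1)-\sum_j\varphi(p_j)$, so that $L_\varphi(p,y)=H(p)+\nabla H(p)\cdot(e_y-p)$. By (5), the function $\mathrm{Ent}/\eta-H$ is concave, where $\mathrm{Ent}$ is Shannon entropy.

Given forecasts $p^k$ with positive weights $\pi_k$, let $g_y=-\frac1\eta\log\sum_k\pi_ke^{-\eta L_\varphi(p^k,y)}$. For any $p$, draw $Y\sim p$, and then draw $I$ with $P(k\mid y)=\pi_ke^{\eta(g_y-L_\varphi(p^k,y))}$. Let $\tilde p$ be the conditional law of $Y$ given $I$. Then
$$
p\cdot g=\mathbb E\,L_\varphi(p^I,Y)+\frac1\eta\,\mathbb E\log\frac{P(I\mid Y)}{\pi_I}
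\ \ge\ \mathbb E H(\tilde p)+\frac{\mathrm{Ent}(p)-\mathbb E\,\mathrm{Ent}(\tilde p)}\eta\ \ge\ H(p).
$$
The first inequality uses properness and the fact that the expected log-ratio is at least the mutual information of $I$ and $Y$. The second is Jensen's inequality.

Now let $p$ minimize $p\cdot g-H(p)$ over $\Delta^n$. The derivative towards $e_y$ is nonnegative, so $g_y-L_\varphi(p,y)\ge p\cdot g-H(p)\ge0$. This is (1). ∎

### A.2 Temperature bounds for the binary link

**Proposition 2.** *The logit of $M(p)$ lies between $3s/2$ and $2s$, where $s$ is the logit of $p$.*

*Proof.* We have
$$
\frac{M(p)}{1-M(p)}=\frac{p^2(3-2p)}{(1-p)^2(1+2p)}=e^{2s}\,\frac{3+e^s}{1+3e^s}.
$$
For $s\ge0$ put $z=e^{s/2}\ge1$. The last fraction is at most $1$. It is at least $1/z$, because $z(3+z^2)-(1+3z^2)=(z-1)^3$. The case $s\le0$ follows from $M(1-p)=1-M(p)$. ∎

### A.3 Inverting the majority link

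**Proposition 3.** *The map $M$ is a strictly monotone, confidence-raising homeomorphism with inverse (3), which is smooth in the interior.*

*Proof.* With $w=1-\|p\|^2$ we have $M(p)_j=p_j(w+p_j)$. These numbers are nonnegative, sum to one, and have the same support as $p$. Solving the quadratic shows that any preimage of $q$ has the form (3).

Conversely, fix $q$. The sum of the right sides of (3) is continuous and strictly decreasing in $w\ge0$. It equals $\sum_j\sqrt{q_j}\ge1$ at $w=0$ and is at most $\sum_jq_j=1$ at $w=1$. So exactly one $w\in[0,1]$ gives a point $p\in\Delta^n$. Summing $p_j(w+p_j)=q_j$ yields $w=1-\|p\|^2$, and hence $M(p)=q$.

Thus $M$ is a continuous bijection of a compact set, and so a homeomorphism. For interior $q$, the sum in question is smooth and has negative derivative in $w$. The implicit function theorem gives smoothness of the inverse.

The Jacobian $J$ of $M$ satisfies
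$$
x^\top Jx=w\|x\|^2+2\Bigl(\sum_jp_jx_j^2-(p\cdot x)^2\Bigr)\ge w\|x\|^2,
$$
and $w>0$ except at the vertices. Integrating along a segment gives strict monotonicity: $(M(p)-M(p'))\cdot(p-p')>0$ for $p\ne p'$. Finally, the largest coordinate satisfies $p_j\ge\|p\|^2$, so $M(p)_j\ge p_j$. ∎

### A.4 Exp-concavity of the Brier score under the majority link

**Proposition 4.** *For each $y$, the function $q\mapsto\exp(-\|\hat p(q)-e_y\|^2)$ is concave on $\Delta^n$.*

*Proof.* By continuity it suffices to work in the relative interior. Write $p=\hat p(q)$ and
$$
G=\|p\|^2,\qquad w=1-G>0,\qquad s_j=w+2p_j,\qquad \Omega=\sum_j\frac{p_j}{s_j}.
$$
Then
$$
\|p-e_j\|^2=2-s_j,\qquad s_j^2=w^2+4q_j. \tag{6}
$$
Fix $y$ and put $\ell=2-s_y\in(0,2)$.

**Step 1: the second derivative.** Let $q$ move along a line at constant velocity, and denote derivatives by dots. Put
$$
x=\dot p,\qquad X_j=x_j-p\cdot x,\qquad R=\frac12\|x\|^2-\sum_j\frac{p_jX_j^2}{s_j}.
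$$
We have $\sum_jx_j=0$ and $\dot s_j=2X_j$. In particular, $\sum_jp_j\dot s_j=0$ along the whole line. Differentiating this identity gives
$$
\sum_jp_j\ddot s_j=-2\|x\|^2.
$$
Each $q_j$ is affine along the line, so (6) shows that $s_j\ddot s_j+4X_j^2$ does not depend on $j$. Multiplying by $p_j/s_j$ and summing shows that its value is $-4R/\Omega$. Therefore
$$
s_y(\ddot s_y+\dot s_y^2)=4\bigl[(1-\ell)X_y^2-R/\Omega\bigr].
$$
To show that $e^{s_y-2}$ is concave, it remains to prove
$$
(1-\ell)\,\Omega\,X_y^2\le R. \tag{7}
$$

**Step 2: eliminating the direction.** Put
$$
E=1+3G^2-4\sum_jp_j^3 .
$$
We have $E>0$, because $\sum_jp_j^3\le G^{3/2}$ and, by the AM–GM inequality, $1+3G^2>4G^{3/2}$ for $G<1$. We will also use
$$
\sum_jp_js_j=1+G,\qquad \sum_jp_j^2s_j=\frac{(1+G)^2-E}2,\qquad 2p_y+\ell=1+G. \tag{8}
$$

Let $\mu=(p\cdot x)/w$ and $Z_j=X_j/s_j+\mu$. Substituting $x_j=X_j+w\mu$ gives
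$$
\frac{x_j^2}2-\frac{p_jX_j^2}{s_j}=\frac w2s_jZ_j^2-w\mu^2p_j.
$$
Thus $2R/w=\sum_js_jZ_j^2-2\mu^2$. Also $\sum_jp_js_jZ_j=\mu(1+G)$.

Next let $\lambda=2\mu/(1+G)$ and $W_j=Z_j-\lambda p_j$. Using (8), we obtain
$$
\frac{2R}w=\sum_js_jW_j^2+\frac E2\lambda^2,\qquad
\sum_jp_js_jW_j=\frac E2\lambda,\qquad
\frac{X_y}{s_y}=W_y-\frac{\lambda\ell}2. \tag{9}
$$
The first identity gives $R\ge0$, which proves (7) when $\ell\ge1$. From now on assume $0<\ell<1$.

With $c=1/(1+G)$, the last two identities in (9) give
$$
\frac{X_y}{s_y}=\sum_j\bigl(\mathbf 1_{j=y}-cp_js_j\bigr)W_j+\frac{cE-\ell}2\,\lambda.
$$
By Cauchy–Schwarz, the first identity in (9), and (8),
$$
\frac{X_y^2}{s_y^2}
\le\frac{2R}w\Bigl[\sum_j\frac{(\mathbf 1_{j=y}-cp_js_j)^2}{s_j}+\frac{(cE-\ell)^2}{2E}\Bigr]
=\frac{2R}w\Bigl[\frac1{s_y}-\frac12+\frac{\ell^2}{2E}\Bigr].
$$
Equivalently,
$$
X_y^2\le\frac Rw\,\ell(2-\ell)\Bigl(1+\frac{\ell(2-\ell)}E\Bigr). \tag{10}
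$$
In Steps 3 and 4 we prove
$$
E\ge3\ell(1-\ell),\qquad \frac w\Omega\ge\frac{\ell(2-\ell)(5-4\ell)}3. \tag{11}
$$
Together with (10), these give
$$
(1-\ell)\,\Omega\,X_y^2\le R\,\frac\Omega w\,\frac{\ell(2-\ell)(5-4\ell)}3\le R,
$$
which is (7).

**Step 3: the first inequality in (11).** Put $r=p_y$ and $b=(\sum_{j\ne y}p_j^2)^{1/2}\le1-r$, and define
$$
\sigma=r+b,\qquad d=r-b,\qquad\varepsilon=1-\sigma.
$$
Then
$$
G=\frac{\sigma^2+d^2}2,\qquad \ell=\frac{(1-d)^2+\varepsilon^2}2,\qquad 0\le\varepsilon\le1-d. \tag{12}
$$
Since $p_j\le b$ for $j\ne y$, we have $4\sum_jp_j^3\le4(r^3+b^3)=\sigma^3+3\sigma d^2$. Expanding with (12) gives
$$
\begin{aligned}
E&\ge\tfrac34(1-d^2)^2+\tfrac14\varepsilon^2\bigl(3\sigma^2+2\sigma+1+6d^2\bigr),\\
3\ell(1-\ell)&=\tfrac34(1-d^2)^2-\tfrac32d^2(1-d)^2+\varepsilon^2\bigl(3d-\tfrac32d^2-\tfrac34\varepsilon^2\bigr).
\end{aligned}
$$
Subtracting,
$$
E-3\ell(1-\ell)\ge\tfrac32d^2(1-d)^2+\varepsilon^2\Bigl[\tfrac32\bigl(\sigma-\tfrac13\bigr)^2+3\bigl(d-\tfrac12\bigr)^2+\tfrac1{12}\Bigr]\ge0.
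$$

**Step 4: the second inequality in (11).** Using $s_j\le w+2b$ for $j\ne y$, and then Cauchy–Schwarz,
$$
w\Omega=1-2\sum_j\frac{p_j^2}{s_j}
\le1-\frac{2r^2}{w+2r}-\frac{2b^2}{w+2b}
\le1-\frac{\sigma^2}{w+\sigma}=\frac{w+\sigma\varepsilon}{w+\sigma}.
$$
By (12), $w-\sigma\varepsilon=\ell+d-d^2$ and $w+\sigma=2-\ell-d$. Hence
$$
\frac w\Omega\ge\frac{w^2(w+\sigma)}{w+\sigma\varepsilon}\ge(w-\sigma\varepsilon)(w+\sigma)=(\ell+d-d^2)(2-\ell-d)=:h(d).
$$
Hold $\ell$ fixed. By (12), $d$ lies in $[1-\sqrt{2\ell},\,1-\sqrt\ell]$. We compare $h$ with $B=\ell(2-\ell)(5-4\ell)/3$ at the two endpoints.

At the left endpoint, $|d|<1$ and $\ell=(1-d)^2/2$. The factors of $h$ are $(1-d^2)/2$ and $(3-d^2)/2$, and
$$
h-B=\tfrac16\,d^2(1-d^2)(2-d)(4-d)\ge0.
$$

At the right endpoint, put $\rho=\sqrt\ell\in(0,1)$. The factors are $\rho$ and $1+\rho-\rho^2$, and
$$
\begin{aligned}
\frac{3(h-B)}\rho&=3-7\rho-3\rho^2+13\rho^3-4\rho^5\\
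&=\rho(2\rho-1)^2\bigl(\tfrac52-\rho-\rho^2\bigr)+\bigl(8\rho^2-\tfrac{19}2\rho+3\bigr)>0.
\end{aligned}
$$
The last quadratic is positive because its discriminant is $-23/4$.

Both factors of $h$ are concave in $d$ and positive at both endpoints. So $h$ is positive and log-concave on the interval, and it attains its minimum at an endpoint. Thus $h\ge B$ throughout, which proves (11). ∎

### A.5 The necessary condition

**Proposition 5.** *An $\eta$-exp-concave decomposition of $L_\varphi$ implies (4). A convex decomposition implies (4) with $\eta=0$.*

*Proof.* Write $\chi=\chi_\eta$. This function is increasing and convex, with $\chi(0)=0$. Define the reward
$$
S_y(p)=\varphi(1)-L_\varphi(p,y)=\varphi'(p_y)+c(p),\qquad c(p)=\sum_j\bigl(\varphi(p_j)-p_j\varphi'(p_j)\bigr)\le0.
$$
By assumption, each $f_y(q)=\chi(S_y(\hat p(q)))$ is concave on $V$. Put $C(q)=\chi(c(\hat p(q)))\le0$. Convexity gives $\chi(c+t)-\chi(c)\le\chi(t)$ for $c\le0\le t$. Since $\varphi'\ge0$, it follows that
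$$
C(q)\le f_y(q)\le C(q)+\chi\bigl(\varphi'(\hat p_y(q))\bigr). \tag{13}
$$

Fix $a<\chi(\varphi(1))$. Since $S_y(e_y)=\varphi(1)$ and $\hat p$ has dense range, there are points $v_y\in V$ with $f_y(v_y)\ge a$.

Start from $A_n=\{1,\dots,n\}$. Given a set $A_k$ of size $k$, let $b_k=\frac1k\sum_{j\in A_k}v_j$. Choose $y\in A_k$ with $\hat p_y(b_k)\le1/k$, and put $A_{k-1}=A_k\setminus\{y\}$. Then $kb_k=v_y+(k-1)b_{k-1}$, so concavity and (13) give
$$
kC(b_k)+k\chi\bigl(\varphi'(1/k)\bigr)\ \ge\ kf_y(b_k)\ \ge\ a+(k-1)C(b_{k-1}).
$$
For $k=1$ the last term is absent. Summing over $k$ yields
$$
nC(b_n)+\sum_{k=1}^nk\chi\bigl(\varphi'(1/k)\bigr)\ge na.
$$
Use $C(b_n)\le0$ and let $a$ increase to $\chi(\varphi(1))$. ∎

### A.6 Power scores and the perturbed Brier score

**Proposition 6.** *Power scores are $\frac1{4\beta}$-exp-concave for $\beta\le2$. For large $n$, those with $\beta>2$ have no convex decomposition, and the perturbed Brier score has no $\frac8{11}$-exp-concave decomposition.*

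*Proof.* (a) At an interior point $p$ and in a direction $x$, put
$$
A=\sum_jp_j^{\beta-2}x_j^2,\qquad B=p_y^{\beta-3}x_y^2,\qquad Q=(\beta-1)A+(2-\beta)B.
$$
The directional derivatives of the loss are
$$
L'=\beta(\beta-1)\Bigl(\sum_jp_j^{\beta-1}x_j-p_y^{\beta-2}x_y\Bigr),\qquad L''=\beta(\beta-1)Q.
$$
Cauchy–Schwarz gives $(\sum_jp_j^{\beta-1}x_j)^2\le A\le Q/(\beta-1)$. The weighted AM–GM inequality gives
$$
(p_y^{\beta-2}x_y)^2\le(\beta-1)p_y^{\beta-2}x_y^2+(2-\beta)B\le Q\le Q/(\beta-1).
$$
Hence $(L')^2\le4\beta L''$. This is the required exp-concavity, and it extends to the boundary by continuity.

(b) With $\eta=0$, condition (4) reads
$$
1\le\frac\beta n\sum_{k=1}^nk^{2-\beta}.
$$
For $\beta>2$ the right side decreases to zero. For $2<\beta<3$, comparison with an integral shows that it is less than $\beta n^{2-\beta}/(3-\beta)$. For $\beta=3$ and $n=9$, it is less than one because $\sum_{k\le9}1/k<3$.

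(c) The Hessian of the loss is diagonal, with entries $2+3p_j-\frac32\mathbf 1_{j=y}\ge\frac12$. Mixability is Proposition 1. Since $k\chi_\eta(\varphi'(1/k))\to2$, the right side of (4) tends to $2$. For $\eta=8/11$ the left side is $\frac{11}8(e^{10/11}-1)$. This exceeds $2$, because
$$
e^{10/11}=e\cdot e^{-1/11}\ge\frac{10e}{11}>\frac{27}{11}.
$$
So (4) fails for all large $n$. ∎

### A.7 The obstruction with three or more classes

**Proposition 7.** *For $n\ge3$ and $\beta\ge8$, the power score has no convex decomposition.*

*Proof.* Put $\theta=2^{1-\beta}$, and write the reward as
$$
S_y(p)=\beta p_y^{\beta-1}-(\beta-1)\sum_jp_j^\beta\ \ge\ 1-\beta.
$$
We use three facts.

1. For $i\ne j$ we have $S_i+S_j\le2\theta$. This is properness at the distribution $(e_i+e_j)/2$.
2. If $p_i=1/2$, then $\sum_jp_j^\beta\le\theta$. Hence $S_y\ge-(\beta-1)\theta$ for every $y$, and $S_i\ge\theta$. By fact 1, $S_j\le\theta$ for $j\ne i$.
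3. If $S_i>1/2$, then $p_i>1/2$. Otherwise we would have $S_i\le\beta\theta\le1/16$.

Suppose that every $f_y=S_y\circ\hat p$ is concave. Fix $0<\varepsilon<1/2$, and choose $v_1,v_2,v_3\in V$ with $f_i(v_i)\ge1-\varepsilon$.

**Step 1: a point on each side.** On the open segment from $v_i$ to $v_j$, the concave functions $f_y$ are continuous. The map $p\mapsto(S_y(p))_y$ is continuous on a compact set and injective by strict properness, so its inverse is continuous. Therefore $\hat p$ is continuous on the open segment.

Concavity gives $f_i((1-t)v_i+tv_j)\ge1-\varepsilon-\beta t$. By fact 3, $\hat p_i>1/2$ near $v_i$. In the same way $\hat p_j>1/2$ near $v_j$. So $\hat p_i=1/2$ at some interior point of the segment. Choose such points
$$
a_j=\lambda_jv_1+(1-\lambda_j)v_j\quad(j=2,3),\qquad a_1=\tau v_2+(1-\tau)v_3,
$$
with $\hat p_1(a_2)=\hat p_1(a_3)=\hat p_2(a_1)=1/2$. Fact 2 and concavity give $\theta\ge f_j(a_j)\ge1-\varepsilon-\beta\lambda_j$. Thus
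$$
\lambda_j\ge\frac{1-\varepsilon-\theta}\beta\qquad(j=2,3).
$$

**Step 2: the crossing point.** Choose $\mu\in(0,1)$ so that $\mu(1-\lambda_2)$ and $(1-\mu)(1-\lambda_3)$ are in the ratio $\tau:(1-\tau)$. With $\lambda=\mu\lambda_2+(1-\mu)\lambda_3$, we then have
$$
b:=\mu a_2+(1-\mu)a_3=\lambda v_1+(1-\lambda)a_1.
$$
Apply concavity of $f_2$ to the first representation and concavity of $f_1$ to the second. By fact 2,
$$
f_2(b)\ge-(\beta-1)\theta,\qquad f_1(b)\ge\lambda(1-\varepsilon)-(1-\lambda)(\beta-1)\theta.
$$
Fact 1 now gives $\lambda\bigl(1-\varepsilon+(\beta-1)\theta\bigr)\le2\beta\theta$. Insert $\lambda\ge(1-\varepsilon-\theta)/\beta$ and let $\varepsilon\to0$ to obtain
$$
(1-\theta)\bigl(1+(\beta-1)\theta\bigr)\le\beta^2\,2^{2-\beta}.
$$
The left side equals $1+\theta(\beta-2-(\beta-1)\theta)$, which exceeds $1$. The right side equals $1$ at $\beta=8$ and decreases afterwards. This is a contradiction. ∎

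### A.8 Regret of majority averaging

**Proposition 8.** *The two priors give regret at most $\log K$ and $(K-1)\log(N+1)+1$, respectively.*

*Proof.* Let $F_t(\pi)$ be the exponential of minus the round-$t$ loss of majority averaging with weights $\pi$. It is positive, and it is concave by Proposition 4. For the weights $\pi_t$ used in round $t$, Jensen's inequality gives
$$
F_t(\pi_t)\ge\frac{\int\prod_{i\le t}F_i\,d\nu}{\int\prod_{i<t}F_i\,d\nu}.
$$
The learner's total loss is therefore at most $-\log\int\prod_{t\le N}F_t\,d\nu$.

For the first prior, keep only the vertex of the best expert, which has mass $1/K$. For the second, fix $\pi^*$ and keep only the set $\frac N{N+1}\pi^*+\frac1{N+1}\Delta^K$. It has mass $(N+1)^{-(K-1)}$, and on it $F_t\ge\frac N{N+1}F_t(\pi^*)$. The bound follows from $(N/(N+1))^N\ge1/e$. ∎

### A.9 Linear regret without a convex decomposition

**Proposition 9.** *For the losses in Propositions 6(b) and 7, weighted averaging has linear regret under every continuous link.*

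*Proof.* The inverse of $\psi$ is continuous by compactness. The loss (2) with $\hat p=\psi^{-1}$ is therefore continuous, and it is not convex for some class $y$. Take a segment on which it exceeds its chord somewhere, and restrict to a maximal open interval where it does so. This gives points $a,b$ such that
$$
f(t)=L((1-t)a+tb,\,y)
$$
lies strictly above its chord for $0<t<1$. We may assume $f(0)\le f(1)$.

Let the outcome always be $y$. In link coordinates, the experts predict $(a,b)$ in odd rounds and $(b,a)$ in even rounds. Each loses $f(0)+f(1)$ in every pair of rounds.

In an odd round the weights are equal, and the learner loses $f(1/2)$. In the next round the first expert has weight $\pi\ge1/2$ and predicts $b$. The learner then loses
$$
f(\pi)\ge(1-\pi)f(0)+\pi f(1)\ge\tfrac12\bigl(f(0)+f(1)\bigr).
$$
Each pair of rounds thus adds at least $2\delta:=f(1/2)-\frac12(f(0)+f(1))>0$ to the regret. ∎
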